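# Optimal Running Times for Coreset Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset spectral clustering reduces a large graph to a kernel $k$-means coreset, clusters the coreset, and labels the remaining vertices. For an $n\times n$ kernel with $m=nd_{avg}$ non-zero entries, Jourdan, Schwartzman, Macgregor and Sun construct the coreset in time $\tilde O(n\min\{k,d_{avg}\})$. We determine, up to logarithmic factors, how far this can be improved. If the rows of the kernel are stored in arbitrary order, their bound is optimal for seeding at every approximation ratio. If the rows are sorted by column index, it can be beaten polynomially. Exact $k$-means++ then takes time $\tilde\Theta(n+\min\{m,k\sqrt m\})$, a coreset of size $s$ takes time $\tilde\Theta(n+k\min\{\sqrt m,m/s\})$, and labelling within a factor $1+\varepsilon$ takes time $\tilde\Theta(n+\min\{m,k\sqrt m/\varepsilon\})$. The lower bounds are unconditional and hold for kernels arising from the normalised cut problem.

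## 1 Introduction

Kernel $k$-means clusters a dataset using only a matrix of pairwise inner products. It includes the normalised cut problem as a special case (Dhillon et al., 2004), and in that case the matrix is as sparse as the graph.

Jourdan et al. (2025) use this connection in their coreset spectral clustering algorithm. The algorithm picks seeds by a variant of $k$-means++, samples a coreset, partitions the coreset graph, and assigns every vertex to the nearest resulting centroid. Their first main result reduces the time for seeding and coreset construction from $\tilde O(nk)$ to $\tilde O(\min\{m,nk\})$, where $m=nd_{avg}$ is the number of non-zero entries.

This bound is the cost of reading the $k$ longest rows. We ask whether that cost is necessary, and find that the answer depends on how the rows are stored. A long unsorted row can hide its few important entries. A sorted row, as in the canonical compressed sparse row format, can be searched. Positive semi-definiteness then limits how many searches are needed, and the kernel is essentially no harder than a dense $\sqrt m\times\sqrt m$ matrix.

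### 1.1 Our results

The table omits logarithmic factors and an additive $n$. Every entry in the last two columns is both an upper and a lower bound, in the parameter ranges of Theorems 1 and 3.

| Task | Previous upper bound | Unsorted rows | Sorted rows |
|---|---|---|---|
| Seeding | $\min\{m,kn\}$ | $\min\{m,kn\}$ | $\min\{m,k\sqrt m\}$ |
| Coreset of size $s$ | $\min\{m,kn\}$ | $k\min\{n,m/s\}$ | $k\min\{\sqrt m,m/s\}$ |
| Labelling within $1+\varepsilon$ | $\min\{m,sn\}$ | $\min\{m,kn/\varepsilon\}$ | $\min\{m,k\sqrt m/\varepsilon\}$ |
| Clustering within $1+\varepsilon$, with free computation | $\min\{m,kn/\varepsilon\}$ | $\min\{m,kn/\varepsilon\}$ | $\min\{m,k\sqrt m/\varepsilon\}$ |

**Lower bounds.** In Section 4, we derive the lower bounds from one construction of weighted graphs. They apply to adaptive randomised algorithms, and the bound for seeding holds for every finite approximation ratio.

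**Faster seeding and coresets.** In Section 5, we sample exactly from the $k$-means++ distribution without scanning any row longer than $\sqrt m$, provided $k\le\sqrt m$. For $k=d_{avg}=n^{1/3}$, the time drops from $\tilde O(n^{4/3})$ to $\tilde O(n)$. We also obtain the optimal trade-off between coreset size and construction time. In particular, a coreset of size $\tilde O(k^2\varepsilon^{-4})$, the size used by Jourdan et al., can be built from sorted rows in time $\tilde O(n+m^{3/4})$ for every $k$.

**Faster labelling.** Jourdan et al. report that labelling dominates their running time when there are many clusters. In Section 6, we give a labelling algorithm with the optimal dependence on $n$, $m$, $k$ and $\varepsilon$.

These are worst-case bounds, and they exclude the time spent partitioning the coreset graph. The speed-up in seeding comes from uneven degrees: if every row has length at most $\tau$, the analysis of Jourdan et al. already gives $\tilde O(n+k\tau)$.

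## 2 Related work

Jiang et al. (2021) construct kernel coresets in time $\tilde O(nk)$, and Bansal et al. (2024) show that sensitivity sampling achieves size $\tilde O(k\varepsilon^{-4})$. The sampling trees of Jourdan et al. have since been extended to changing graphs (*Fully Dynamic Coreset Spectral Clustering*, 2026).

Without sparsity, metric clustering needs $\Omega(nk)$ distance queries (Mettu and Plaxton, 2004). A $(1+\varepsilon)$-approximate kernel $k$-means partition can be found from $\tilde O(nk/\varepsilon)$ entries (Musco and Musco, 2017), and Fernández et al. (2019) prove a matching lower bound. Theirs is the closest earlier lower bound, and we follow them in hiding points among copies of basis vectors. Where their theorem applies, placing their instance on $\sqrt m$ points accounts for the term $k\sqrt m/\varepsilon$ for general kernels. Our construction also covers graph kernels, large $k$, unsorted rows, the size trade-off, and labelling from a given coreset.

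Our algorithms borrow several ideas. Rejection sampling was applied to Euclidean $k$-means++ by Cohen-Addad et al. (2020). Splitting vertices by degree is standard in subgraph counting (Alon et al., 1997), and replacing a centroid by a sample mean goes back to Inaba et al. (1994). Our labelling update combines the randomised Kaczmarz method (Strohmer and Vershynin, 2009) with the two-label update of the multiclass perceptron (Crammer and Singer, 2003). Theorem 5 uses adaptive sampling (Deshpande et al., 2006), Boolean sums of projections (Gordon, 1971), and projection-cost preservation (Cohen et al., 2015).

## 3 Preliminaries

Let $X$ be a set of $n$ points with positive rational weights $w$. Let $K$ be a positive semi-definite matrix with at most $m$ non-zero entries, where $n\le m\le n^2$. Fix $\phi:X\to\mathcal H=\mathbb R^{n+1}$ with $K_{xy}=\langle\phi(x),\phi(y)\rangle$. We write $\Delta$ for squared distance in $\mathcal H$, identifying $x$ with $\phi(x)$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $1/\varepsilon$.

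**Definition 1 (cost).** For $Y\subseteq X$ and $C\subset\mathcal H$, let $\mathrm{cost}(Y,C)=\sum_{x\in Y}w(x)\Delta(x,C)$. Its minimum over $|C|\le k$ is $\mathrm{OPT}(Y)$, and $\mathrm{OPT}=\mathrm{OPT}(X)$. A $k$-partition $\Pi$ has at most $k$ parts, and $\mathrm{cost}(\Pi)$ charges each point to the weighted centroid of its part.

**Definition 2 (coreset).** For $0<\varepsilon<1$, an $\varepsilon$-coreset is a subset $U\subseteq X$, with its own weights, such that $\mathrm{cost}(U,C)\in(1\pm\varepsilon)\,\mathrm{cost}(X,C)$ whenever $|C|\le k$.

**Definition 3 (graph kernel).** Let $A$ be the adjacency matrix of a weighted graph, with self-loops allowed. Suppose that $A$ is positive semi-definite and that the degree matrix $D$ is invertible. The graph kernel is $K=D^{-1}AD^{-1}$, with the degrees as weights.

For a graph kernel, Dhillon et al. (2004) show that
$$\mathrm{cost}(\Pi)=\mathrm{Tr}(D^{-1}A)-\sum_{\pi\in\Pi}\frac{1_\pi^TA1_\pi}{\mathrm{vol}(\pi)}.\tag{1}$$
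This is the form of the normalised cut objective approximated in Theorem 1 of Jourdan et al. Our approximation ratios refer to the same objective.

**Definition 4 (access model).** Row $x$ is an array of $\deg(x)$ cells $(y,K_{xy})$, one for each non-zero entry. A *probe* reads one cell or one header $(w(x),K_{xx},\deg(x))$. The rows are *sorted* if every array is ordered by $y$, and *unsorted* if the order is arbitrary. We set
$$\Lambda=\sqrt m\ \text{ for sorted rows},\qquad \Lambda=n\ \text{ for unsorted rows}.$$

With sorted rows, any entry can be looked up in time $O(\log n)$. Our algorithms use unit-cost arithmetic, while our lower bounds charge only for probes and for writing the output.

We often use the following *sparse minimum* routine. Given numbers $G_j$ in sorted order and a list of the $f$ non-zero entries of a vector $F$, we can minimise $G_j+F_j$ in time $O((f+1)\log n)$. It suffices to examine the listed indices and the first unlisted one.

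## 4 Lower bounds

We consider two tasks.

- The *summary task* asks for a set $S\subseteq X$ of at most $s$ points with $\mathrm{cost}(X,S)\le\alpha\,\mathrm{OPT}$.
- The *partition task* asks for a $k$-partition of cost at most $(1+\varepsilon)\mathrm{OPT}$. The input comes with free advice: an $\varepsilon'$-coreset, for any prescribed $\varepsilon'>0$, and an optimal $k$-partition of that coreset.

Seeding solves the summary task with $s=k$. An $\varepsilon$-coreset of size $s$ solves it with $\alpha=2(1+\varepsilon)/(1-\varepsilon)$, because restricting the centres to the coreset at most doubles the optimum on the coreset. Because of the advice, a lower bound for the partition task applies to labelling alone.

### 4.1 The hard graphs

We first build small graphs, called *cores*, and count queries to the entries of their adjacency matrices. Each adjacency matrix is the Gram matrix of vectors $\psi(x)$.

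Fix integers $B,M\ge1$ and $g\ge2$. A *plain core* has $B$ blocks, each with its own $M$ slots. Slot $i$ has two unit vectors $e_{i,0}$ and $e_{i,1}$, one for each *side*, and all these vectors are orthogonal. A block consists of $g$ layers, and a layer consists of $M$ pairs of vertices $p=(p_0,p_1)$.

Each layer has a bijection $\sigma$ from its pairs to the slots of its block, and each pair has a bit $\xi_p$. We set
$$\psi(p_a)=e_{\sigma(p),\,a\oplus\xi_p}/g.$$
The first layer of each block is *public*: its bijection and bits are fixed. The other layers are *hidden*: their bijections and bits are independent and uniform. There are $P=BM(g-1)\ge BMg/2$ hidden pairs.

We need two modifications of this core.

**Rotated cores.** Choose a hidden pair $p$ uniformly, and let $i$ be its slot. Using a new orthogonal unit vector $z$, replace the two vectors of $p$ by
$$\frac1g\Big(\frac{e_{i,0}+e_{i,1}}2\pm\frac z{\sqrt2}\Big).$$

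**Framed cores.** Let $q$ divide $M$, and split the slots of each block into groups of $q$. For each group $\Gamma$ and side $a$, take a new orthogonal unit vector $f_{\Gamma,a}$. For each $i\in\Gamma$, add to the block a *frame vertex* with slot $i$ and vector
$$e_{i,a}+\sqrt{2/q}\,f_{\Gamma,a}.$$
This gives $k'=2BM/q$ connected components, one for each group and side. Finally, add $k-k'$ isolated vertices with loops of weight $6q$.

A query *hits* a hidden pair $p$ if it joins a vertex of $p$ to a vertex outside $p$ with the same slot. The answer to any other query involving $p$ is fixed in advance. Hits are expensive, as the next lemma shows. We defer its proof to Appendix A.

**Lemma 4.1.** *There is a constant $c_1>0$ with the following property. If an algorithm makes at most $c_1BgM^2$ queries in expectation to a random plain or framed core, then the expected fraction of hidden pairs that it hits is at most $1/20$.*

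**Lemma 4.2.** *Suppose $2BM+2\le k$ and $P\ge4s$. A rotated core has the same degrees and diagonal as a plain core, and has $\mathrm{OPT}=0$. Every set of vertices that omits $p_0$ has cost at least $1/g$. An algorithm that meets the query bound of Lemma 4.1 on plain cores, and outputs at most $s$ vertices, includes $p_0$ with probability less than $1/3$.*

*Proof.* The two new vectors are orthogonal and have length $1/g$. Each has inner product $1/(2g^2)$ with each of the other $2(g-1)$ vectors of its slot. Hence all entries remain non-negative and all degrees remain $1/g$.

The feature vectors $g\psi(x)$ take at most $2BM+2$ values, so $\mathrm{OPT}=0$. The vertex $p_0$ has weight $1/g$ and is at squared distance at least $1$ from every other vertex.

Run the algorithm on the plain core. If it does not hit $p$, then its run on the rotated core is identical. Since $p$ is uniform, it outputs $p_0$ with probability at most $1/20+s/P<1/3$. ∎

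**Lemma 4.3.** *Suppose $k\ge4$, $q\ge100$ and $k/2\le k'\le k$. The components of a framed core form its unique optimal $k$-partition. An algorithm that meets the query bound of Lemma 4.1 finds a $k$-partition of cost at most $(1+\frac1{400q})\mathrm{OPT}$ with probability less than $1/3$.*

*Proof.* Vertices in pairs have degree $2/g$ and frame vertices have degree $4$, so every component has volume $6q$. On the component $(\Gamma,a)$, the non-zero eigenvalues of $D^{-1/2}AD^{-1/2}$ are those of
$$\sum_x\frac{\psi(x)\psi(x)^T}{w(x)}=\frac12\sum_{i\in\Gamma}e_ie_i^T+\frac14\sum_{i\in\Gamma}\big(e_i+\sqrt{2/q}\,f\big)\big(e_i+\sqrt{2/q}\,f\big)^T,$$
where we omit the subscripts $a$ and $\Gamma$. This operator has eigenvalue $3/4$ on zero-sum combinations of the $e_i$. In the basis $q^{-1/2}\sum_ie_i,\ f$ of the remaining plane, it equals $\frac14\left(\begin{smallmatrix}3&\sqrt2\\ \sqrt2&2\end{smallmatrix}\right)$, with eigenvalues $1$ and $1/4$.

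Let $V_1,\dots,V_k$ be the components. By this spectral gap, every non-empty set $\pi$ satisfies
$$\frac{1_\pi^TA1_\pi}{\mathrm{vol}(\pi)}\le\frac34+\frac14\sum_j\frac{\mathrm{vol}(\pi\cap V_j)^2}{6q\,\mathrm{vol}(\pi)}\le\frac34+\frac{\max_j\mathrm{vol}(\pi\cap V_j)}{24q}.$$
For each part of a $k$-partition $\Pi$, choose a component attaining the maximum. Call the other vertices of the part *misplaced*, and let $v$ be the total misplaced volume. By (1),
$$\mathrm{cost}(\Pi)\ge\mathrm{Tr}(D^{-1}A)-k+\frac v{24q}.$$
Thus the components are the unique optimum, and $\mathrm{OPT}=k'(3q/4-1/2)\le k'q$.

A partition of the stated quality therefore has $v\le0.06qk'$. Since $P\ge gqk'/4$, it misplaces at most $0.03gqk'<P/8$ hidden vertices. So its parts can be assigned sides in such a way that fewer than $P/8$ hidden pairs have $\xi_p$ different from the side of the part containing $p_0$.

With probability at least $9/10$, at least $P/2$ hidden pairs are not hit. Condition on such a run, including the algorithm's coins and all the bijections. The output is now fixed. The bits of the unhit pairs are still independent and uniform, because flipping them does not change the run.

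For each of the at most $2^k$ assignments of sides, Hoeffding's inequality bounds the probability of fewer than $P/8$ disagreements by $e^{-P/16}$. As $P\ge25k$, the success probability is at most $1/10+2^ke^{-25k/16}<1/3$. ∎

### 4.2 From cores to sparse kernels

To obtain an $n$-vertex input, we fill each block with tiny positive entries, so that the positions of the non-zero entries reveal nothing. We then add vertices of negligible weight. With unsorted rows, these vertices also serve as decoys. The details are in Appendix A.

**Lemma 4.4.** *Let $m\ge10n$. Suppose that the cores of Lemma 4.2 have $N\le n/2$ vertices and blocks of $b$ vertices, where $Bb^2\le m/2$. Then, for every $\alpha$, solving the summary task on graph kernels with probability $2/3$ takes*
$$\Omega(BgM^2)\ \text{ expected probes with sorted rows},\qquad \Omega\big(BM\min\{n,m/N\}\big)\ \text{ with unsorted rows}.$$
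*The same holds for the cores of Lemma 4.3 and the partition task with $\varepsilon\le1/(800q)$.*

We can now state the main lower bound.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for $10n\le m\le n^2$ and $4\le k\le cn$. Consider randomised algorithms that succeed with probability at least $2/3$ on every graph kernel.*

*(a) For $k\le s\le cn$ and any $\alpha\ge1$, the summary task takes worst-case expected time $\Omega(n+k\min\{\Lambda,m/s\})$.*

*(b) For $0<\varepsilon\le c$, the partition task takes worst-case expected time $\Omega(n+\min\{m,k\Lambda/\varepsilon\})$.*

*Proof.* (a) The term $\Omega(n)$ is Lemma A.1. With sorted rows we may assume $s\ge\lfloor c\sqrt m\rfloor$, since raising $s$ to this value makes the task easier and leaves the claimed bound unchanged. Set
$$g=\lceil64s/k\rceil,\qquad M=\min\big\{\lfloor k/4\rfloor,\lfloor m/(2kg^2)\rfloor\big\}.$$
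If $M=0$, then $km/s=O(s)=O(n)$ and we are done.

Otherwise let $B=\lfloor k/(4M)\rfloor$, so that $k/8\le BM\le k/4$. Then $2BM+2\le k$, $P\ge4s$, $N\le33s$ and $Bb^2\le kMg^2\le m/2$. With unsorted rows, Lemma 4.4 gives $\Omega(k\min\{n,m/s\})$. With sorted rows, it gives
$$\Omega(sM)=\Omega(k\min\{s,m/s\})=\Omega(k\min\{\sqrt m,m/s\}).$$

(b) Writing the output takes time $\Omega(n)$. Suppose first that $k\le\sqrt m/1200$, and set
$$q=\Big\lfloor\min\Big\{\frac1{800\varepsilon},\frac{\sqrt m}{12k}\Big\}\Big\rfloor\ge100,\qquad B=1,\qquad M=q\lfloor k/2\rfloor.$$
Take $g=\lfloor\sqrt m/(6kq)\rfloor\ge2$ for sorted rows and $g=2$ for unsorted rows. In both cases $b=2M(g+1)\le\sqrt m/4$ and $N\le b+1\le n/2$. Lemma 4.4 gives $\Omega(kq\sqrt m)$ and $\Omega(\min\{kqn,m\})$, respectively. Since $kq=\Omega(\min\{k/\varepsilon,\sqrt m\})$, these are the claimed bounds.

Now suppose that $k>\sqrt m/1200$. Let $\kappa=\min\{\lfloor k/2\rfloor,\lfloor m/(360000k)\rfloor\}$. If $\kappa=0$, then $m=O(n)$ and we are done. Otherwise take $q=100$, $g=2$, $M=100\kappa$ and $B=\lfloor k/(2\kappa)\rfloor$. Then $k/2\le k'\le k$, $N\le301k$ and $Bb^2\le m/2$. Lemma 4.4 gives $\Omega(k\kappa)=\Omega(m)$ with sorted rows, and hence also with unsorted rows. ∎

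## 5 Optimal coreset construction

The $k$-means++ algorithm draws its first centre with probability proportional to $w(x)$. It draws each later centre with probability proportional to $w(x)\Delta(x,C)$, where $C$ is the current set of centres, and it stops early if the cost reaches zero. Its expected cost is at most $\lambda\,\mathrm{OPT}$, where $\lambda=8(\ln k+2)$ (Arthur and Vassilvitskii, 2007).

### 5.1 Seeding without reading long rows

Say that a centre $c$ *captures* $x$ if $\Delta(x,c)<K_{xx}/2$. The points captured by one centre form a clique, so the row of any one of them lists them all. Let $\nu=\min_{c\in C}K_{cc}$.

**Lemma 5.1.** *(i) If $c$ captures $x$ and $y$, then $K_{xc}>0$ and $K_{xy}>0$.*

*(ii) Every $x$ satisfies $\Delta(x,C)\le2K_{xx}+2\nu$. If no centre captures $x$, then $2K_{xx}+2\nu\le16\Delta(x,C)$.*

*Proof.* If $c$ captures $x$, then $2K_{xc}>K_{xx}/2+K_{cc}\ge\sqrt{2K_{xx}K_{cc}}$. So the angle between $\phi(x)$ and $\phi(c)$ is less than $\pi/4$. The same holds for $y$, which proves (i).

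The first part of (ii) follows from the triangle inequality. For the second, let $c$ be a nearest centre. Then $K_{xx}\le2\Delta(x,c)$ and $\nu\le K_{cc}\le2K_{xx}+2\Delta(x,c)\le6\Delta(x,c)$. ∎

We maintain an overestimate $u(x)\ge\Delta(x,C)$. To *compare* $c$ with $x$ is to compute $\Delta(x,c)$ and record it if $c$ captures $x$. Let $u(x)$ be the least value recorded for $x$, or $2K_{xx}+2\nu$ if there is none.

Each $u(x)$ is an affine function of $\nu$. We use a balanced sampling tree, as Jourdan et al. do, but store both coefficients of $\sum w(x)u(x)$ at each node. Samples and updates take time $O(\log n)$, and a change of $\nu$ needs no update.

Call $x$ *heavy* if $\deg(x)>\sqrt m$, and *light* otherwise. There are at most $\sqrt m$ heavy points.

> **Algorithm 1: Lazy seeding.** Whenever a centre is added, compare it with all heavy points.
>
> 1. Draw the first centre with probability proportional to $w$.
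> 2. While $|C|<k$ and $\sum_xw(x)u(x)>0$:
>    - Draw $x$ with probability proportional to $w(x)u(x)$.
>    - Find a nearest centre $c$ using $|C|$ look-ups. Accept $x$ with probability $\Delta(x,c)/u(x)$.
>    - If $x$ is light, $c$ captures $x$, and $c$ is unmarked, then compare $c$ with every point in row $x$ and mark $c$.
>    - If $x$ was accepted, add it to $C$.

**Theorem 2.** *The $k$-means++ distribution can be sampled exactly in expected time $O((n+\min\{m,k\Lambda\})\log n)$.*

*Proof.* Given any history, an iteration draws and accepts $x$ with probability proportional to $w(x)\Delta(x,C)$. The output therefore has the required distribution.

Suppose that the rows are sorted and $k\le\sqrt m$. Then an iteration takes time $O(\sqrt m\log n)$. At most $k$ iterations mark a centre. Consider any other iteration.

If $c$ does not capture $x$, then no centre does, and Lemma 5.1(ii) shows that $x$ is accepted with probability at least $1/16$. If $c$ captures $x$, then either $x$ is heavy or $c$ was marked through a point whose row contains $x$, by Lemma 5.1(i). In both cases $c$ has been compared with $x$, so $x$ is accepted with probability $1$. The expected number of iterations is thus at most $17k$.

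In the remaining cases we use an *eager* version. It compares each new centre with the points of its own row and makes no other comparisons. It evaluates $\Delta(x,C)$ from row $x$ by a sparse minimum.

By Lemma 5.1, every draw of the eager version is accepted with probability at least $1/16$. Hence $x$ is drawn at most $16\Pr[x\in C]$ times in expectation, where $C$ is the final set. The expected time is $O((n+\mathbb E\sum_{c\in C}\deg(c))\log n)$, and the sum is at most $\min\{m,kn\}$. ∎

### 5.2 Trading size for time

For $Y\subseteq X$, we call the $k$-means++ centres of $Y$ its *anchors*. We write $a(x)$ for the anchor nearest to $x$, and set
$$\rho_x=\phi(x)-\phi(a(x)),\qquad R=\sum_{x\in Y}w(x)\|\rho_x\|^2.$$
Then $\mathbb ER\le\lambda\,\mathrm{OPT}(Y)$.

**Lemma 5.2.** *Suppose that every point of $Y$ has $\deg(x)\le\tau$, or that the rows are sorted and $|Y|\le\tau$. Then the anchors, and all $a(x)$ and $\|\rho_x\|^2$, can be computed in expected time $\tilde O(|Y|+k\tau)$.*

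*Proof.* In the first case, run the eager algorithm on $Y$, scan the anchors' rows, and take a sparse minimum for each point. In the second case, look up every entry between $Y$ and the anchors. ∎

The next lemma follows from Bansal et al. (2024). We give the reduction in Appendix A.

**Lemma 5.3.** *From the output of Lemma 5.2, one can sample $\tilde O(k\varepsilon^{-4})$ weighted points in time $\tilde O(|Y|)$ that form an $\varepsilon$-coreset of $Y$ with probability at least $9/10$.*

**Theorem 3.** *There is $s_0=\tilde O(k\varepsilon^{-4})$ such that, for every $s\ge s_0$, an $\varepsilon$-coreset of size at most $s$ can be constructed with probability at least $2/3$ in expected time $\tilde O(n+k\min\{\Lambda,m/s\})$.*

*Proof.* Let $\tau=\min\{\Lambda,2m/s\}$, and apply Lemmas 5.2 and 5.3 to the points with $\deg(x)\le\tau$. At most $m/\tau$ points remain. If $\tau=2m/s$, keep them all. If $\tau=n$, there are none. Otherwise the rows are sorted and $\tau=\sqrt m$, so the two lemmas apply to the remaining points as well. A union of coresets of disjoint sets is a coreset of the union. ∎

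For $s\ge k^2$, we have $k\min\{\sqrt m,m/s\}\le\min\{k\sqrt m,m/k\}\le m^{3/4}$, as claimed in Section 1.1.

## 6 Optimal labelling

Let $0<\varepsilon\le1/2$, let $t$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, and let $\ell=\log_2t$. We will replace each coreset centroid by the mean of $t$ samples. The difficulty is that the samples may have long rows, while there may be too many light points to look up against all of them.

We divide the points into the following classes, where $r=1,2,4,\dots,t/2$:
$$X_0=\Big\{\deg\le\frac{\sqrt m}t\Big\},\qquad X_r=\Big\{\frac{r\sqrt m}t<\deg\le\frac{2r\sqrt m}t\Big\},\qquad X_t=\{\deg>\sqrt m\}.$$
For $1\le r\le t$ we have $|X_r|\le t\sqrt m/r$, so we can afford to look up $X_r$ against $r$ samples per centre. We then correct these rough estimates by reading about $kt^2/r$ rows of $X_r$ itself.

**Correcting estimated centres.** Fix a set $Y$ with anchors, centres $c_1,\dots,c_k$, initial estimates $\hat c_j$, and $\beta>0$. Define penalties $p_j=\beta\|c_j-\hat c_j\|^2$, which stay fixed as the estimates change. Let
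$$j^*(x)=\arg\min_j\big[\Delta(x,c_j)+p_j\big],\qquad \hat j(x)=\arg\min_j\big[\Delta(x,c_j)+p_j+2\langle\rho_x,c_j-\hat c_j\rangle\big].$$
Up to terms independent of $j$, the second expression equals
$$\Delta(a(x),c_j)+p_j+2\langle\phi(a(x)),\hat c_j\rangle-2\langle\phi(x),\hat c_j\rangle.\tag{2}$$
So $\hat j(x)$ can be found without knowing $\langle\phi(x),c_j\rangle$.

> **Algorithm 2: Correct and label.** Choose $T'$ uniformly from $\{0,\dots,T-1\}$, or set $T'=0$ if $R=0$.
>
> 1. Repeat $T'$ times: draw $x\in Y$ with probability $w(x)\|\rho_x\|^2/R$, and for each $j\in\{j^*(x),\hat j(x)\}$ set
> $$\hat c_j\gets\hat c_j+\frac{\langle\rho_x,c_j-\hat c_j\rangle}{\|\rho_x\|^2}\,\rho_x.$$
> 2. Give each $x\in Y$ the label $\hat j(x)$.

**Lemma 6.1.** *The labels returned by Algorithm 2 satisfy*
$$\mathbb E\sum_{x\in Y}w(x)\Delta(x,c_{\hat j(x)})\le\sum_{x\in Y}w(x)\min_j\big[\Delta(x,c_j)+2p_j\big]+\frac{kR}{\beta T}.$$

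*Proof.* The case $R=0$ is immediate. Write $e_j=c_j-\hat c_j$. If $p_j=0$, then $e_j=0$ throughout, and we read the corresponding fractions below as zero.

We have $2|\langle\rho_x,e_j\rangle|\le p_j+\langle\rho_x,e_j\rangle^2/p_j$. In fact, we can split this more unevenly when needed: for every $\theta>0$,
$$2|\langle\rho_x,e_j\rangle|\le\theta p_j+\frac{\langle\rho_x,e_j\rangle^2}{\theta p_j}.$$
Only $\theta=1$ is needed if the comparison label minimises $\Delta(x,c_j)+2p_j$. Accordingly, in Algorithm 2 and from here on, **we take $j^*(x)$ to be a minimiser of $\Delta(x,c_j)+2p_j$**; the definition of $\hat j(x)$ is unchanged. Comparing the expression minimised by $\hat j=\hat j(x)$ with its value at $j^*=j^*(x)$ gives
$$\Delta(x,c_{\hat j})\le\Delta(x,c_{j^*})+2p_{j^*}+\sum_{j\in\{j^*,\hat j\}}\frac{\langle\rho_x,e_j\rangle^2}{p_j}.\tag{3}$$
This is also true, trivially, when $\hat j=j^*$.

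Consider the potential $\sum_j\|e_j\|^2/p_j$, which starts at no more than $k/\beta$. An update projects $e_j$ orthogonally to $\rho_x$. A step at $x$ therefore lowers the potential by the last sum in (3), divided by $\|\rho_x\|^2$.

Hence the weighted total of those sums over $Y$ is exactly $R$ times the expected decrease in the next step. The decreases over $T$ steps add up to at most $k/\beta$. Averaging over $T'$ proves the lemma. ∎

**Theorem 4.** *Given an $\varepsilon$-coreset $U$ and a $k$-partition of $U$ of cost $Z$, one can compute a $k$-partition of $X$ of expected cost $(1+O(\varepsilon))Z$ in expected time $\tilde O(n+\min\{m,k\Lambda/\varepsilon\})$.*

*Proof.* If $kt>\Lambda$, scan the rows of $U$ and assign each point to the nearest centroid by a sparse minimum. This takes time $\tilde O(m)$ and gives cost at most $Z/(1-\varepsilon)$.

Otherwise, let $W_j$ be the weight of the $j$th part of $U$. Draw $t$ independent samples from this part, with probabilities proportional to the coreset weights. Let $c_j^{(r)}$ be the mean of the first $r$ samples, and let $c_j=c_j^{(t)}$. By the variance of a sample mean, charging each part to its $c_j$ costs $(1+1/t)Z$ in expectation, and
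$$\mathbb E\sum_jW_j\|c_j-c_j^{(r)}\|^2=\Big(\frac1r-\frac1t\Big)Z\le\frac Zr.\tag{4}$$
With unsorted rows, scan the rows of the distinct samples and assign each point to the nearest $c_j$. This takes time $\tilde O(\min\{m,ktn\})$, and the coreset property gives the cost bound.

It remains to treat sorted rows with $kt\le\sqrt m$. Assign the points of $X_t$ to their nearest $c_j$ by look-ups. On every other class, compute anchors and run Algorithm 2 with $T=\lceil\lambda kt/\beta\rceil$, as follows.

- On $X_r$ with $1\le r<t$, start from $\hat c_j=c_j^{(r)}$ and take $\beta=r/(t\ell)$. Denote the penalties by $p_j^{(r)}$.
- On $X_0$, start from the anchor nearest to $c_j$ and take $\beta=1/(\lambda t)$.

*Cost.* Let $\bar p_j=2\sum_{1\le r<t}p_j^{(r)}$ and $h(x)=\min_j[\Delta(x,c_j)+\bar p_j]$. On $X_0$, every $x$ and $j$ satisfy
$$p_j\le\beta\Delta(a(x),c_j)\le2\beta\big(\|\rho_x\|^2+\Delta(x,c_j)\big).$$
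Condition on the samples and the anchors. By Lemma 6.1, each class $Y$ then has expected cost at most
$$(1+4/t)\sum_{x\in Y}w(x)h(x)+\frac{5R}{\lambda t},$$
where the last term is absent for $X_t$. The optima of the classes sum to at most $\mathrm{OPT}\le Z/(1-\varepsilon)$. So the last terms contribute $O(\varepsilon Z)$ in expectation.

Let $z$ be a unit vector orthogonal to the data. Then $\sum_xw(x)h(x)$ is the cost of the centres $c_j+\sqrt{\bar p_j}\,z$. By (4), $\mathbb E\sum_jW_j\bar p_j\le2Z/t$. The coreset property now gives
$$\mathbb E\sum_{x\in X}w(x)h(x)\le\frac{(1+3/t)Z}{1-\varepsilon}.$$
Moving each centre to the centroid of its points can only lower the cost.

*Time.* The norms $\|c_j\|$ and $\|c_j-c_j^{(r)}\|$ need $kt^2\le kt\sqrt m$ look-ups, and labelling $X_t$ needs $kt\sqrt m$. Consider any other class, and let $\tau$ be its upper bound on row length.

Each sample belongs to one part, so scanning row $x$ gives all the values $\langle\phi(x),c_j\rangle$ in time $O(\tau+k)$. We do this for the anchors and for each point drawn.

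We also maintain a dictionary of the non-zero values $\langle\phi(x),\hat c_j\rangle$ over the class. Initialising it takes $|X_r|kr\le kt\sqrt m$ look-ups on $X_r$, and $k$ row scans on $X_0$. A step adds multiples of $\phi(x)-\phi(a(x))$ to at most two estimates, so it takes time $\tilde O(\tau+k)$. Our parameters give
$$T\tau=\tilde O(kt\sqrt m),\qquad Tk=\tilde O(k^2t^2)=\tilde O(kt\sqrt m).$$
Finally, sort the first three terms of (2) once per anchor, and label each point by a sparse minimum. Up to logarithmic factors, this takes time $k^2$ plus the sizes of the class and of the dictionary. ∎

An $\alpha$-approximate partition of the coreset has $Z\le\alpha(1+\varepsilon)\mathrm{OPT}$. We therefore recover the $(1+O(\varepsilon))\alpha$ guarantee of Jourdan et al., in expectation. The coreset graph can be extracted in time $\tilde O(\min\{m,s\Lambda\})$, by scanning $s$ rows or by $s^2$ look-ups. For fixed $\varepsilon$, everything except the solver thus runs in the optimal time $\tilde O(n+\min\{m,k\Lambda\})$.

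For small $\varepsilon$, extracting the coreset graph can cost more than labelling. Our last result, proved in Appendix A, shows that these extra probes are avoidable. So Theorem 1(b) is tight even without advice when computation is free.

**Theorem 5.** *A $k$-partition of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $2/3$ using $\tilde O(n+\min\{m,k\Lambda/\varepsilon\})$ probes in expectation.*

## References

- N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
- D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.
- N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic and C. Schwiegelshohn. Sensitivity sampling for k-means: worst case and stability optimal coreset bounds. arXiv:2405.01339, 2024.
- M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.
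- V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler and O. Svensson. Fast and accurate k-means++ via rejection sampling. *NeurIPS*, 2020.
- K. Crammer and Y. Singer. Ultraconservative online algorithms for multiclass problems. *JMLR*, 2003.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- I. Dhillon, Y. Guan and B. Kulis. Kernel k-means, spectral clustering and normalized cuts. *KDD*, 2004.
- M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. arXiv:1905.06394, 2019.
- *Fully Dynamic Coreset Spectral Clustering*. ICML, 2026.
- W. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.*, 1971.
- M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
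- S. Jiang, R. Krauthgamer, J. Lou and Y. Zhang. Coresets for kernel clustering. arXiv:2110.02898, 2021.
- B. Jourdan, G. Schwartzman, P. Macgregor and H. Sun. Coreset spectral clustering. *ICLR*, 2025. arXiv:2503.07227.
- R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A: Supplementary lemmas and proofs

**Proof of Lemma 4.1.** Let $\eta=1/60$, $\gamma=\eta^2/e^2$, $h=\lceil\eta M\rceil$ and $Q=\lfloor\gamma M^2\rfloor$. Consider one hidden layer. Fix the algorithm's coins, all the bits, and the bijections of all other layers.

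A query *touches* the layer if exactly one of its endpoints lies in the layer. Only such queries can hit a pair of the layer. Call a touching query *fresh* if it hits a pair of the layer for the first time.

Suppose that at least $h$ of the first $Q$ touching queries are fresh. The positions of the first $h$ fresh queries let us replay the run up to the last of them. Indeed, a previously hit pair has a known slot, a fresh query places its pair in the slot of the other endpoint, and every other touching query returns zero.

These positions therefore determine $h$ values of $\sigma$. The event has probability at most
$$\binom Qh\frac{(M-h)!}{M!}\le\Big(\frac{eQ}h\Big)^h\Big(\frac eM\Big)^h\le\eta^h\le\eta.$$
So the expected fraction of the layer that is hit is at most $2\eta$, plus the probability that more than $\gamma M^2$ queries touch it.

A query touches at most two layers, and there are at least $Bg/2$ hidden layers. By Markov's inequality, the last probability averages at most $4c_1/\gamma$ over the hidden layers. Taking $c_1=\eta\gamma/4$ gives the bound $3\eta=1/20$. ∎

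**Proof of Lemma 4.4.** Let $L=\lfloor\min\{n/2,m/(10N)\}\rfloor\ge1$, and let $\delta>0$ be small. Add $\delta$ to every entry of $A$ inside each block. Add $n-N$ padding vertices. Join $L$ of them to every core vertex, and join the others to one fixed public vertex. For each such edge, from a core vertex $x$ to a padding vertex $y$, add
$$(\delta1_x+\delta^21_y)(\delta1_x+\delta^21_y)^T$$
to $A$. The result is non-negative and positive semi-definite, with at most $Bb^2+2NL+3n\le m$ non-zero entries. Its support and headers do not depend on the hidden data or on the rotation.

*Solutions transfer.* As $\delta\to0$, the weights and kernel entries of the core converge to their original values. Each padding vertex $y$ has
$$w(y)\to0,\qquad w(y)K_{yy}\le\delta,\qquad K_{yy}\to\infty.$$
Hence the padding vertices contribute vanishing cost to any bounded set of centres, and their distance from the core tends to infinity. In particular, the optimum converges to that of the core.

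There are finitely many cores, so for small enough $\delta$ the following hold for all of them. On a rotated core, every solution of the summary task contains $p_0$. On a framed core, every $(1+\varepsilon)$-approximate partition restricts to a $(1+2\varepsilon)$-approximate partition of the original core.

*The advice reveals nothing.* In a framed core, let $U$ consist of the public, frame and isolated vertices. Move the weight of each hidden vertex to the public vertex with the same vector $\psi$. Move the weight of the padding vertices to one fixed vertex of $U$. The resulting weights do not depend on the hidden data.

The total weighted squared movement tends to zero. By the triangle inequality, $|\sqrt{\mathrm{cost}(U,C)}-\sqrt{\mathrm{cost}(X,C)}|$ tends to zero uniformly in $C$. Since the optimum stays bounded away from zero, $U$ is an $\varepsilon'$-coreset for small $\delta$. By uniqueness in Lemma 4.3 and continuity, its optimal partition is given by the components of the core, which are fixed in advance on $U$.

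*Simulating probes.* By Lemmas 4.2 and 4.3, a correct algorithm must make $\Omega(BgM^2)$ expected entry queries when simulated on the cores. A probe can be answered with at most one entry query, which proves the bound for sorted rows.

For unsorted rows, shuffle every row independently. A cell needs an entry query only if both of its vertices lie in the same block. A core row has at most $b$ such cells and at least $L$ others. Each of the first $L/2$ distinct probes of the row therefore needs a query with conditional probability at most $2b/L$.

If the row receives more probes than this, the later ones need at most $b$ queries. That is at most $2b/L$ times the number of probes of the row. Thus the expected number of queries is at most $4b/L$ times the expected number of probes. Since $b\le3Mg$, the algorithm needs $\Omega(BML)$ probes. ∎

**Lemma A.1.** *For $k\ge2$, $m\ge3n$ and $s\le n/4$, the summary task on graph kernels needs $\Omega(n)$ expected probes.*

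*Proof.* Start with one vertex carrying a unit loop, and attach $n-1$ padding vertices to it as above. Then add a unit loop to a uniformly random padding vertex $y$. As $\delta\to0$, the optimum tends to zero, while omitting $y$ costs $2-o(1)$. So every solution contains $y$ when $\delta$ is small.

The extra loop changes only the header of $y$ and the cells involving $y$. Each probe concerns at most one padding vertex. If the algorithm makes $Q$ expected probes on the graph without this loop, it therefore outputs $y$ with probability at most $(Q+s)/(n-1)$. ∎

**Proof of Lemma 5.3.** We use Theorem 1 and inequality (3) of Bansal et al. (2024). Let $V$ be a finite Euclidean set, and let $C_0$ be an $O(1)$-approximate set of $k$ centres with clusters $V_j$. Draw $N=\tilde O(k\eta^{-4})$ independent points, choosing $x\in V_j$ with probability
$$\mu(x)=\frac14\left(\frac1{k|V_j|}+\frac{\Delta(x,C_0)}{k\,\mathrm{cost}(V_j,C_0)}+\frac{\Delta(x,C_0)}{\mathrm{cost}(V,C_0)}+\frac{\mathrm{cost}(V_j,C_0)}{|V_j|\,\mathrm{cost}(V,C_0)}\right)$$
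and giving it weight $1/(N\mu(x))$. Their result states that the largest relative error over all sets of $k$ centres has expectation at most $\eta$.

Our anchors $C_0$ are only an $O(\log k)$-approximation: $R\le20\lambda\,\mathrm{OPT}(Y)$ with probability at least $19/20$. If $R=0$, the weighted anchors are an exact coreset, so assume $R>0$.

For the analysis, scale the weights to integers of size at least $2k$. Replace each $x$ by $w(x)$ points $\phi(x)+\|\rho_x\|z$, each with its own new orthogonal unit vector $z$. (A cluster of cost zero is treated as the limit of equal, vanishing offsets.) The anchors now cost $2R$. Any $k$ centres cost at least $\sum_x(w(x)-k)\|\rho_x\|^2\ge R/2$, so the anchors are a $4$-approximation for the new set.

The induced sampling distribution on $Y$ depends only on the values $w(x)$, $a(x)$ and $\|\rho_x\|^2$. We can sample from it in time $\tilde O(|Y|)$, returning $Y$ itself if $N\ge|Y|$.

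For $C\subset\mathcal H$, the new cost of $C$ is the old cost of $C$ plus the old cost of $C_0$, both on $Y$ and on the sample. With probability at least $19/20$, all new costs have relative error at most $20\eta$. Applying this to $C_0$ and then to $C$ bounds the error in the old cost of $C$ by
$$20\eta\big(\mathrm{cost}(Y,C)+2R\big)=O(\eta\lambda)\,\mathrm{cost}(Y,C).$$
It suffices to take $\eta=\Theta(\varepsilon/\lambda)$. ∎

For Theorem 5, let $\Phi_Y$ be the matrix with columns $\sqrt{w(x)}\phi(x)$ for $x\in Y$.

**Lemma A.2.** *Let $\kappa\ge1$ and $0<\delta<1$. Draw $O(\kappa\log(n/\delta))$ points of $Y$ with probabilities $w(x)\|\rho_x\|^2/R$. Let $P$ be the projection onto the span of these points and the anchors. With probability at least $1-\delta$,*
$$\|(I-P)\Phi_Y\|_2^2\le R/\kappa.$$

*Proof.* If $R=0$, no samples are needed. Otherwise let $\Sigma=\sum_xw(x)\rho_x\rho_x^T$ and $\mu=R/\kappa$. For a sampled point $x$, the matrix
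$$(\Sigma+\mu I)^{-1/2}\Big(R\frac{\rho_x\rho_x^T}{\|\rho_x\|^2}+\mu I\Big)(\Sigma+\mu I)^{-1/2}$$
is positive semi-definite, has mean $I$, and has norm at most $\kappa+1$. By the matrix Chernoff bound (Tropp, 2012), the average of $N$ independent copies dominates $I/2$, except with probability at most $(n+1)e^{-N/(8(\kappa+1))}$.

In that event, let $v$ be a unit vector with $Pv=0$. It is orthogonal to every sampled $\rho_x$, so $\mu\ge(v^T\Sigma v+\mu)/2$. It is also orthogonal to the anchors, so $\|v^T\Phi_Y\|^2=v^T\Sigma v\le\mu$. ∎

**Proof of Theorem 5.** If $m\le kt\Lambda$, read the whole input. Otherwise let $\Phi=\Phi_X$ and $G=\Phi^T\Phi$. We will learn a matrix $G-\mathcal E$ such that every unit vector $v$ satisfies
$$|v^T\mathcal Ev|\le\frac1t\Big(v^TGv+\frac{3\,\mathrm{OPT}}k\Big).\tag{5}$$

*Constructing the estimate.* Say that a projection $P$ has *quality $\kappa$ for $Y$* if
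$$\|(I-P)\Phi_Y\|_2^2\le\frac{\mathrm{OPT}}{\kappa(\ell+1)}.$$
Compute anchors for every class $X_r$ if the rows are sorted, and for $X$ if they are not. With probability at least $9/10$, their total cost is at most $10\lambda\,\mathrm{OPT}$. For $\kappa\ge k$, Lemma A.2 then supplies a projection of quality $\kappa$ spanned by $\tilde O(\kappa)$ points of the set, which we call its landmarks. We use $O(\ell^2)$ projections, and we choose $\delta$ so that they all succeed with probability at least $9/10$.

With unsorted rows, take one projection $P$ of quality $kt$ for $X$. Scanning its landmarks' rows determines $\Phi^TP\Phi$, and $\mathcal E=\Phi^T(I-P)\Phi$ satisfies (5).

With sorted rows, write $\Phi_r=\Phi_{X_r}$. For each pair of classes $1\le r\le r'\le t$, take $P$ of quality $kt^2/r$ for $X_r$, and $Q$ of quality $kr$ for $X_{r'}$. Estimate block $(r,r')$ of $G$ by
$$\Phi_r^T(P+Q-PQ)\Phi_{r'}.$$
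If $r<r'$, use the transpose for block $(r',r)$. The error is $\Phi_r^T(I-P)(I-Q)\Phi_{r'}$, which has norm at most $\mathrm{OPT}/(kt(\ell+1))$. These errors form an $(\ell+1)\times(\ell+1)$ block matrix of norm at most $\mathrm{OPT}/(kt)$.

This estimate is determined by the entries between $X_r\cup X_{r'}$ and the landmarks. For $Q$, we make $\tilde O(kr)\cdot2t\sqrt m/r$ look-ups. For $P$ with $r<t$, we scan $\tilde O(kt^2/r)$ rows of length at most $2r\sqrt m/t$. For $P$ with $r=t$, we make $\tilde O(kt)\cdot\sqrt m$ look-ups. Each of these costs $\tilde O(kt\sqrt m)$ probes.

For the remaining blocks, take $P_0$ of quality $kt^2$ for $X_0$, and scan its landmarks' rows using $\tilde O(kt\sqrt m)$ probes. Estimate block $(0,r)$ by $\Phi_0^TP_0\Phi_r$ for every $r\ge0$, and block $(r,0)$ by its transpose.

Let $E$ be $(I-P_0)\Phi_0$, extended by zero columns. The error from these blocks is $E^T\Phi+\Phi^TE-E^TE$. At a unit vector $v$, its quadratic form has absolute value at most
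$$2\|Ev\|\|\Phi v\|+\|Ev\|^2\le\frac{v^TGv}t+2t\|Ev\|^2\le\frac{v^TGv}t+\frac{2\,\mathrm{OPT}}{kt}.$$
Adding the two errors proves (5).

*Choosing the partition.* For a $k$-partition $\Pi$, let $J_\Pi$ be the projection onto the span of the vectors $(\sqrt{w(x)}\,1_\pi(x))_{x\in X}$, for $\pi\in\Pi$. Then $\mathrm{cost}(\Pi)=\mathrm{Tr}(G(I-J_\Pi))$. Output a partition $\Pi$ that maximises $\mathrm{Tr}((G-\mathcal E)J_\Pi)$.

Let $\Pi^*$ be optimal, and let $J$ be the projection onto the sum of the ranges of $J_\Pi$ and $J_{\Pi^*}$. Then $J-J_\Pi$ is a projection of rank at most $k$ dominated by $I-J_\Pi$, and likewise for $\Pi^*$. Summing (5) over orthonormal bases of their ranges gives
$$\mathrm{cost}(\Pi)-\mathrm{OPT}\le\mathrm{Tr}\big(\mathcal E(J-J_\Pi)\big)-\mathrm{Tr}\big(\mathcal E(J-J_{\Pi^*})\big)\le\frac{\mathrm{cost}(\Pi)+7\,\mathrm{OPT}}t.$$
Hence $\mathrm{cost}(\Pi)\le(1+16\varepsilon)\mathrm{OPT}$, and rescaling $\varepsilon$ completes the proof. ∎
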